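\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\link}{link}
\DeclareMathOperator{\Var}{Var}

\title{The Price of Conservative Learning Without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online learner is conservative if it ignores every example that it classifies correctly. For worst-case mistake bounds this restriction costs nothing. Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy \cite{ACSZ23a} obtained optimal PAC bounds from predictors that make $O(\log n)$ expected mistakes on $n$ i.i.d.\ examples. They noted that it is unknown whether a guarantee of this kind can be made conservative.

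We show that it cannot, and we determine the exact price in multiclass classification. For every fixed $d\ge1$, the optimal expected number of mistakes of a conservative learner, in the worst case over classes of DS dimension $d$, is
\[
\Theta_d\left(\frac{\log^2 n}{\log\log n\cdot\log^{(d+1)}n}\right),
\]
where $\log^{(k)}$ is the $k$-fold iterated logarithm. Almost a full factor of $\log n$ is lost already in dimension one, and no two dimensions share a rate. The lower bound also holds for a partial binary class of VC dimension at most $d+1$. It follows that the optimal suffix-average risk bound of \cite{ACSZ23a} fails for every conservative learner. We also obtain the exact order of the number of random counterexamples needed to learn classes of a fixed DS dimension.
\end{abstract}

\section{Introduction}

Consider a learner that receives realizable examples $(X_1,Y_1),(X_2,Y_2),\dots$ and predicts each label before seeing it. Classical algorithms for this task, such as the Perceptron, change their state only after a mistake. Such learners are called \emph{conservative}. If an algorithm makes at most $M$ mistakes on every realizable sequence, we can run it on the subsequence of its own mistakes and obtain a conservative algorithm with the same bound. Littlestone \cite{Lit89} showed how to turn the latter into a batch predictor with risk
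\begin{equation}\label{eq:lit}
O\left(\frac Mn+\frac1n\log\frac1\delta\right)
\end{equation}
with probability $1-\delta$ over $n$ i.i.d.\ examples.

Many learnable classes have no finite mistake bound, but they have a good bound on i.i.d.\ data. A symmetric predictor whose leave-one-out error never exceeds $M$ errs in round $t$ with probability at most $M/t$. It therefore makes $O(M\log n)$ expected mistakes in $n$ rounds. The one-inclusion graph algorithm \cite{HLW94} is the main example. Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy \cite{ACSZ23a} proved that the hypotheses $\widehat f_t$ of any such predictor, trained on the first $t$ examples, satisfy
\begin{equation}\label{eq:suffix}
\frac4{3n}\sum_{t=n/4}^{n-1}\err_P(\widehat f_t)=O\left(\frac Mn+\frac1n\log\frac2\delta\right)
\end{equation}
with probability $1-\delta$. This gives optimal PAC bounds for multiclass and partial classes, where uniform convergence can fail.

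The predictors in \eqref{eq:suffix} store all $n$ examples, although they misclassify only $O(M\log n)$ of them. The subsequence argument no longer applies, because the mistakes of a learner are not exchangeable. As observed in \cite[Section 3]{ACSZ23a}, it was not known whether an in-expectation mistake bound can be made conservative by some other method.

Our main result (Theorem~\ref{thm:main}) rules out every such method, and Theorem~\ref{thm:upper} shows that its bound is tight. Write
\[
\Lambda_d(n)=\frac{\log^2n}{\log\log n\cdot\log^{(d+1)}n},
\]
so that $\Lambda_1(n)=(\log n/\log\log n)^2$ and $\Lambda_d=o(\Lambda_{d+1})$. We obtain the following.
\begin{enumerate}
\item \textbf{Multiclass Classification:} There is a class of DS dimension at most $d$ and leave-one-out error at most $d+1$ on which every conservative learner makes $\Omega_d(\Lambda_d(n))$ mistakes. Every class of DS dimension $d$ has a conservative learner with $O_d(\Lambda_d(n))$ expected mistakes.
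\item \textbf{Learning Partial Hypotheses:} For partial classes of VC dimension $d\ge2$, the optimal rate lies between $\Lambda_{d-1}(n)$ and $\Lambda_d(n)$.
\item \textbf{PAC Bounds:} On these classes, conservative learners miss \eqref{eq:suffix} by a factor of $(\log n)^{1-o(1)}$. In DS dimension $d$, reaching risk $\varepsilon$ takes $\Theta_d(\Lambda_d(1/\varepsilon))$ random counterexamples in the worst case.
\end{enumerate}

Section~\ref{sec:results} states the results and Section~\ref{sec:related} discusses earlier work. We prove the lower bound in Section~\ref{sec:proof}. The appendices contain the matching algorithm and the proofs of the PAC corollaries.

\section{Main results}\label{sec:results}

\subsection{Notation}

The instance space $\cX$ and the label space $\cY$ are countable, and $|\cY|\ge2$. A class is a set $\cH\subseteq(\cY\cup\{\star\})^{\cX}$. It is \emph{multiclass} if $\star$ is never used, and \emph{partial binary} if $\cY=\{0,1\}$. A distribution $P$ on $\cX\times\cY$ is realizable if some $f\in\cH$ has $f(X)=Y$ almost surely. The risk of a predictor $h$ is $\err_P(h)=\Pr[h(X)\ne Y]$. A predictor $\widehat f$ has leave-one-out error at most $M$ if $\sum_i\mathbf 1\{\widehat f(x_i;S^{-i})\ne y_i\}\le M$ for every realizable sample $S$, where $S^{-i}$ omits the $i$th example.

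A \emph{pseudo-cube} is a finite nonempty subset of $\cY^k$ in which every element has, for each $i\in[k]$, a neighbor that differs from it in coordinate $i$ only. The \emph{DS dimension} \cite{DS14,BCD+22} is the largest $k$ such that the restriction of $\cH$ to some $k$ points contains a pseudo-cube. The \emph{Natarajan dimension} is defined in the same way, using only products of two-element subsets of $\cY$. It is at most the DS dimension, and for partial binary classes it is the VC dimension. A subscript on a constant or an asymptotic symbol shows what the constant may depend on.

\subsection{Assumptions}

A learner is \emph{conservative} if its state determines a possibly randomized predictor and changes only in rounds with a mistake. It knows $\cH$ but not $P$. Our lower bound needs only a weaker property, which also lets the learner consult a clock.

\begin{assumption}\label{as:learner}
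The prediction in round $t$ is a function of $t$, of $X_t$, of a random seed independent of the data, and of the triples $(j,X_j,Y_j)$ for the rounds $j<t$ in which the learner erred.
\end{assumption}

Such a learner may be improper and computationally unbounded, and it may err on purpose in order to collect examples. Our upper bound makes the following assumption on the class.

\begin{assumption}\label{as:class}
The class has Natarajan dimension at most $d$. Moreover, some batch learner has expected risk at most $C_0/\sqrt j$ after $j$ i.i.d.\ examples, for all $j\ge1$ and all realizable distributions.
\end{assumption}

Multiclass classes of DS dimension $d$ satisfy this with $C_0=C_0(d)$, since they can be learned to risk $\widetilde O((d^{3/2}+\log(1/\delta))/j)$ with probability $1-\delta$ \cite{BCD+22}. So do partial binary classes of VC dimension $d$, for which the one-inclusion graph algorithm is symmetric and has leave-one-out error at most $d$ \cite{HLW94,AHHM21}.

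\subsection{Main result}

\begin{theorem}\label{thm:main}
For every $d\ge1$ there is a multiclass class of DS dimension at most $d$, and a partial binary class of VC dimension at most $d+1$, each with the following properties.
\begin{enumerate}
\item Some symmetric predictor has leave-one-out error at most $d+1$. Hence it makes at most $(d+1)(1+\log n)$ expected mistakes in $n$ rounds.
\item For every sufficiently large $n$ and every learner satisfying Assumption~\ref{as:learner}, there is a realizable distribution on which the learner makes at least $c_d\Lambda_d(n)$ mistakes in $n$ rounds with probability at least $9/10$. Here $c_d>0$.
\end{enumerate}
\end{theorem}

The classes do not depend on $n$, while the learner may. For any single $n$, a finite class with finitely many instances and labels suffices.

\subsection{A matching upper bound}\label{ssec:upper}

\begin{theorem}\label{thm:upper}
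Under Assumption~\ref{as:class} with $d\ge1$, there is a conservative learner that makes $O_{d,C_0}(\Lambda_d(n))$ expected mistakes in $n$ rounds, for all sufficiently large $n$ and all realizable distributions.
\end{theorem}

This learner needs neither a clock nor the value of $n$. The two theorems combine as follows.

\begin{corollary}
Fix $d\ge1$. In the worst case over multiclass classes of DS dimension at most $d$, the minimax expected number of mistakes of conservative learners is $\Theta_d(\Lambda_d(n))$. Over partial binary classes of VC dimension at most $d$, with $d\ge2$, it is $\Omega_d(\Lambda_{d-1}(n))$ and $O_d(\Lambda_d(n))$.
\end{corollary}

For partial classes the two bounds differ by one iteration of the last logarithm, and we do not close this gap. We have not optimized the dependence of the constants on $d$. We claim no lower bound for total binary classes.

\subsection{PAC bounds}\label{ssec:pac}

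The first consequence is that no conservative learner satisfies \eqref{eq:suffix}, even in expectation.

\begin{corollary}\label{cor:suffix}
Take either class from Theorem~\ref{thm:main} and a learner satisfying Assumption~\ref{as:learner}. Let $\widehat f_t$ be its predictor after $t$ examples. For infinitely many $n$, some realizable $P$ has
\[
\E\left[\frac4{3n}\sum_{t=n/4}^{n-1}\err_P(\widehat f_t)\right]\ge\frac{c_d'}{n}\cdot\frac{\log n}{\log\log n\cdot\log^{(d+1)}n},\qquad c_d'>0.
\]
\end{corollary}

The second concerns equivalence queries with random counterexamples. A \emph{query} submits a possibly randomized predictor and returns an example from $P$ conditioned on the predictor making a mistake. A query of risk zero ends the process successfully. A conservative learner makes a query by holding a predictor until its next mistake.

\begin{corollary}\label{cor:queries}
Fix $d\ge1$. In the worst case over multiclass classes of DS dimension at most $d$, the number of queries needed to reach risk $\varepsilon$ with probability $1/2$ is $\Theta_d(\Lambda_d(1/\varepsilon))$ as $\varepsilon\to0$.
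\end{corollary}

\section{Related work}\label{sec:related}

\paragraph{Mistake bounds and online-to-batch conversions.}
Worst-case mistake bounds and the conversion \eqref{eq:lit} are due to Littlestone \cite{Lit88,Lit89}. The $O(d\log n)$ bound on i.i.d.\ data appears in \cite{HLW94}, and Wu, Heidari, Grama, and Szpankowski \cite{WHGS22} proved a high probability version. A single one-inclusion predictor can have a poor tail \cite{ACSZ23b}, which the suffix average \eqref{eq:suffix} repairs. These i.i.d.\ analyses all train on the correctly classified examples too.

\paragraph{Random counterexamples.}
Angluin and Dohrn \cite{AD17} studied proper equivalence queries with random counterexamples and obtained a bound of $O(\log|\cH|)$. Later work replaces this by the Littlestone dimension \cite{CFR24,BLM+26}, which is infinite for our classes. The closest work to ours is that of G\l uch and Urbanke \cite{GU21}. They learn total binary classes of VC dimension $d$, under an unknown distribution, from $O(d\operatorname{polylog}(1/\varepsilon))$ counterexamples. Their method is a form of boosting \cite{Sch90}, and the exponent of the logarithm is well above two. We know of no published lower bound in this model that grows faster than $\log(1/\varepsilon)$ for a fixed learnable class and improper queries.

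\paragraph{Multiclass classification and partial hypotheses.}
Our basic gadget is the clique versus independent set problem of Yannakakis \cite{Yan91}. Its relevance to partial classes was discovered by Alon, Hanneke, Holzman, and Moran \cite{AHHM21}, who used it to show that such classes can require sample compression schemes of size $(\log n)^{1-o(1)}$. Pabbaraju \cite{Pab24} transferred that result to DS dimension one by replacing $\star$ with a label private to each hypothesis, and we use the same device. Compression bounds cannot yield Theorem~\ref{thm:main}, since boosting compresses our classes to $O_d(\log n)$ examples. We hide information in the instances by additive secret sharing. Secret sharing was used for a different multiclass lower bound in \cite{JAD25}.

\paragraph{Shattering probabilities.}
Our algorithm measures progress by the probability that a random tuple is shattered. This idea comes from Hanneke \cite{Han12}, and Goel, Hanneke, Moran, and Shetty \cite{GHMS23} used it for prediction with abstention under a known distribution. In our setting every random tuple is paid for with mistakes. The iterated logarithm comes from balancing this cost across tuple sizes.

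\section{Proof of main result}\label{sec:proof}

We first describe the idea. Let the positive examples form a clique and the negative examples an independent set, with edges of density $\alpha=m^{-3}$ between them. A learner holding $j$ positives can test a new point for adjacency to all of them, but a negative passes this test with probability $\alpha^j$. If positives are rarer than $\alpha^m$, the learner needs about $m$ of them before the test is useful. We can afford $m\asymp\log n/\log\log n$.

We place $m$ such problems, called \emph{blocks}, side by side. Positives become rarer by a power of $m$ from one block to the next, so the learner must solve the blocks in order. The dimension stays bounded because the positives of a block disclose the labels of all earlier blocks. This gives $m^2$ mistakes and settles $d=1$.

For larger $d$ we split each block into $\Delta$ \emph{colors} whose frequencies are closer together, and each color costs $m$ mistakes. The learner now sees some positives of later colors, so these cannot be allowed to disclose labels. We control the dimension instead by a relation on triples that negatives can imitate.

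\paragraph{Parameters.}
Let $m$ be the largest integer with $m^{1001m}\le n$. We assume that $m$ is large in terms of $d$. Set
\[
r=\lceil\log_2^{(d)}m\rceil,\quad a=4^r,\quad\Delta=\left\lceil\frac{\log_2m}r\right\rceil,\quad\alpha=m^{-3},\quad Q=m^2\Delta .
\]
Then $a^{\Delta-1}\le m^2$ and $Q=\Theta_d(\Lambda_d(n))$. For distinct $c,c'\in[\Delta]$ define
\[
\tau(c,c')=\min\{c,c'\}-\min\{i\in\mathbb Z_{\ge1}:a^i\ge(c-c')^2\}.
\]
For $j\ge0$, $1\le s<c$ and $b\in[m]$, define
\[
N_j=\lceil60ma^{-j}+\sqrt m\rceil,\qquad
B(c,s)=\sum_{c'\ne c:\ \tau(c,c')=s}N_{c'-s},
\]
and for all $c\in[\Delta]$ let $p_{b,c}=\alpha^{300m+2b}a^{1-c}$. Since $a^{\tau(c,c')-c'}\le(c-c')^{-2}$, $2\sum_{j\ge1}j^{-2}<3.3$ and $a\ge4$, we have
\begin{equation}\label{eq:budget}
\sum_{s=1}^{c-1}(1+B(c,s))\le200m,\qquad\sum_{j=0}^{\Delta-1}N_j\le100m.
\end{equation}

\paragraph{The random world.}
The set of \emph{indices} is $\cV=[m]\times[\Delta]\times[K]$, where $K\ge10Q$ will be chosen large in terms of $n$. An index $v=(b,c,i)$ has block $b$, color $c_v=c$ and \emph{slot} $(b,c)$. All of the following choices are independent.
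\begin{itemize}
\item The index $v$ is \emph{positive} ($y_v=1$) with probability $p_{b,c}$, and \emph{negative} ($y_v=0$) otherwise.
\item A positive $v$ has depth $\dep(v)=b$. A negative $v$ has a random depth in $[b]$, with $\Pr[\dep(v)\ge j]=\alpha^{j-1}$ for $j\in[b]$.
\item A negative $v$ has bits $\gamma_v(s)\sim\mathrm{Ber}(\alpha^{1+B(c,s)})$ for $1\le s<c$.
\item Each unordered pair of indices has two coins $\eta_{uv},\xi_{uv}\sim\mathrm{Ber}(\alpha)$.
\end{itemize}
We call $y_v$, the depth and the bits the \emph{attributes} of $v$. For distinct $u,v$ in the same block, define two relations by the table below. The second is defined only when $c_u\ne c_v$ and $s=\tau(c_u,c_v)\ge1$.
\[
\begin{array}{l|c|c}
&\adj(u,v)&\link(u,v)\\\hline
\text{both positive}&1&1\\
\text{one positive, the other a negative }w&\eta_{uv}&\xi_{uv}\vee\gamma_w(s)\\
\text{both negative}&0&\gamma_u(s)\wedge\gamma_v(s)
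\end{array}
\]
Let $\key_b$ consist of the number $b$ and the values $y_v$ of all indices in blocks before $b$. A triple $\{u,v,w\}$ inside one block is \emph{eligible} if $c_v\ne c_w$ and $c_u\le\tau(c_v,c_w)$. Note that $u$ is then its unique member of lowest color. By a \emph{tuple} we mean a pair of indices or an eligible triple. Each tuple has a \emph{message}:
\begin{itemize}
\item For a pair $\{u,v\}$ it is $\key_{\min\{\dep(u),\dep(v)\}}$, together with $\adj(u,v)$ if $u$ and $v$ share a slot.
\item For an eligible triple it is the bit
\begin{equation}\label{eq:triple}
\link(v,w)\wedge\bigl(y_u\vee\adj(u,v)\vee\adj(u,w)\bigr).
\end{equation}
\end{itemize}
Encode all possible messages injectively in a finite abelian group. Independently for each tuple, give each of its members a \emph{share}, uniformly at random subject to the shares summing to the message. The instance $x_v$ consists of $v$ and all its shares. The message of a tuple can be read from the instances of its members, while any proper subset of its shares is uniform.

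\paragraph{The classes.}
A \emph{world} $\omega$ is a possible outcome of all these choices. Let $\cX_n$ be the finite set of instances that occur in some world. Each world defines a partial binary hypothesis, equal to $y_v$ on $x_v$ and to $\star$ on all other instances. It also defines a multiclass hypothesis. This one equals $0$ on $x_v$ if $v$ is negative, $\key_b$ on $x_v$ if $v$ is a positive of block $b$, and a private label $\star_\omega$ on all other instances.

The two classes of Theorem~\ref{thm:main} consist of these hypotheses, for all large $n$, on the disjoint union of the sets $\cX_n$. In both cases, $P_\omega$ is the law of $x_V$ and its label for a uniform $V\in\cV$.

\begin{lemma}[Dimension bound]\label{lem:dim}
The partial class has VC dimension at most $d+1$ and the multiclass class has DS dimension at most $d$. Both have a symmetric predictor with leave-one-out error at most $d+1$.
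\end{lemma}

\begin{proof}
\emph{One block.} Suppose that the partial class shatters $d+1$ instances from one block. They are all positive in one world and all negative in another, and their messages are the same in both. The value of $\adj$ and the bit \eqref{eq:triple} equal $1$ in the first world and $0$ in the second. Hence the instances have distinct colors $c_0<\dots<c_d$ and contain no eligible triple. For $d=1$ this contradicts $\Delta=1$.

For $d\ge2$, let $h_j=c_j-c_0$. For $1\le j<d$ we have $\tau(c_j,c_{j+1})<c_0$, which gives $a^{h_j}<(h_{j+1}-h_j)^2$. Thus $h_{j+1}>2^{rh_j}$. Starting from $h_1\ge1$, we get $h_2>2^r\ge\log_2^{(d-1)}m$ and eventually $h_d>\log_2m$. This contradicts $h_d\le\Delta-1$. So each block has VC dimension at most $d$.

\emph{The partial class.} Let $b$ be the earliest block that meets a shattered set. Suppose that two of its points lie in later blocks. They are both positive in some world, so their message contains $\key_{b'}$ for some $b'>b$. This fixes the labels of block $b$ in every world containing the two points, a contradiction. Hence the set has at most $d+1$ points. The one-inclusion graph algorithm gives the leave-one-out bound.

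\emph{The multiclass class.} Consider a pseudo-cube on $k\ge2$ points. It uses no private label, since an element with a private label in one coordinate has no neighbor in any other coordinate. By moving to a neighbor in each zero coordinate in turn, we reach an element with no zeros. In this element, the label of a point in a later block determines the label of a point in an earlier block. Since neighbors exist in every coordinate, all points lie in one block $b$.

The message of any two of the points then contains $\key_b$, so all worlds containing them have the same $\key_b$. Each coordinate therefore takes only two values, and the pseudo-cube is a full Boolean cube. The partial class shatters these points, so $k\le d$.

It remains to describe a predictor. If the training sample has a private label, the target is known. Otherwise, let $b$ be the last block in which it has a positive, and predict $0$ if there is none. Use $\key_b$ on earlier blocks and predict $0$ on later blocks. On block $b$, run the binary one-inclusion algorithm on the examples from that block, and report $1$ as $\key_b$. A sample with a private label causes at most one leave-one-out mistake. In any other sample, at most one omission changes $b$, and the remaining omissions cause at most $d$ mistakes.
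\end{proof}

We now track what a learner can know. Fix a slot $(b,c)$, which we think of as the current phase, and a set $R$ of at most $Q$ indices. The \emph{record} $G$ consists of $\key_b$, the attributes and instances of the members of $R$, and the coins between them. An index is \emph{fatal} for $(b,c)$ if at least one of the following holds:
\begin{itemize}
\item its depth exceeds $b$;
\item it is a negative of block $b$ with $\gamma(s)=1$ for some $s\ge c$;
\item it is a negative of a later block with $\gamma(s)=1$ for some $s$.
\end{itemize}
The record is \emph{good} if $R$ has no fatal index and, for every $c'\ge c$, it has at most $N_{c'-c}$ positives in slot $(b,c')$.

Let $h$ be a predictor determined by $G$. An index $v$ is \emph{missed} if it is positive and $h(x_v)=0$, or negative and $h(x_v)\ne0$. In both classes a missed index is misclassified, and a misclassified negative is missed. Define the following counts over $v\notin R$, each divided by $|\cV|$:
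\begin{itemize}
\item $\mathsf M$ counts the missed indices;
\item $\mathsf F$ counts the fatal indices that are positive or missed;
\item $\mathsf P_{c'}$ counts the positives in slot $(b,c')$.
\end{itemize}
Finally, let $\kappa=p_{b,c}/(m\Delta)$.

\begin{lemma}[Imitation bound]\label{lem:imitate}
For every good record $G$ and every $c'\ge c$,
\[
\E[\mathsf M\mid G]\ge\kappa/2,\qquad
\E[\mathsf F\mid G]\le2\Delta\alpha\,\E[\mathsf M\mid G],\qquad
\E[\mathsf P_{c'}\mid G]\le a^{c-c'}\kappa .
\]
\end{lemma}

\begin{proof}
For $v\notin R$, let $\sigma_v$ consist of the attributes of $v$ and its coins with $R$. The \emph{view} of $v$ is the list of messages of the tuples inside $R\cup\{v\}$ that contain $v$. All depths in $R$ are at most $b$, so no message inside $R\cup\{v\}$ involves a key beyond $\key_b$. This has two consequences.
\begin{itemize}
\item[(i)] Given $G$, the variables $\sigma_v$ are independent and have their original laws, except that $y_v$ is fixed in blocks before $b$.
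\item[(ii)] The view of $v$ is a function of $G$ and $\sigma_v$. Given $G$ and all attributes and coins, the law of $x_v$ depends only on $G$ and the view. Indeed, the shares of $v$ for tuples inside $R\cup\{v\}$ are determined by these, and its other shares are independent and uniform.
\end{itemize}
The third inequality follows from (i).

\emph{The first inequality.} Let $v\notin R$ lie in slot $(b,c)$. Call $v$ \emph{quiet} if it is positive and all its coins with $R$ are $0$. This has probability at least $p_{b,c}(1-2Q\alpha)\ge0.9p_{b,c}$. Call $v$ a \emph{mimic} if it is negative, has depth $b$, has all its bits equal to $1$, and has $\eta_{uv}=1$ for every positive $u\in R$ of block $b$ and color at least $c$. By goodness and \eqref{eq:budget}, this has probability at least $\frac12\alpha^{b-1+300m}\ge p_{b,c}$.

We check that the two cases give the same view.
\begin{itemize}
\item The keys in the pair messages agree, as $\dep(v)=b$ in both cases. For $u\in R$ in the same slot, $\adj(u,v)=y_u$ in both cases.
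\item Suppose that $v$ is the lowest member of an eligible triple $\{v,w,w'\}$, so that $\tau(c_w,c_{w'})\ge c$. If $w$ and $w'$ are both negative, then $\link(w,w')=0$ because they are not fatal. If one of them is positive, the second factor in \eqref{eq:triple} is $1$ in both cases. So the message is always $\link(w,w')$.
\item Suppose that $\{u,v,w\}$ is eligible with lowest member $u$, and let $s=\tau(c,c_w)$. In both cases $\link(v,w)$ equals $1$ if $w$ is positive and $\gamma_w(s)$ if $w$ is negative. If $u$ is positive, the second factor in \eqref{eq:triple} is $1$. If $u$ is negative, then $\adj(u,v)=0$ in both cases.
\end{itemize}
By (ii), $x_v$ has the same law for a quiet index and for a mimic. Every prediction misses one of the two, so $v$ is missed with probability at least $0.9p_{b,c}$. The slot has at least $0.9K$ indices outside $R$, which proves the first inequality.

\emph{The second inequality.} The fatal positives are those of later blocks. Since $a^{\Delta-1}\le m^2$, they contribute at most $2\alpha^2m^2\kappa\le\alpha\,\E[\mathsf M\mid G]$.

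Now condition on $v$ being negative. There are at most $\Delta$ possible causes for $v$ to be fatal: its depth and each of its bits. We show that each has probability at most $\alpha$ given the view. The view depends on the depth only through $\min\{\dep(v),b\}$, which proves this for the depth.

Consider a bit $\gamma_v(s)$ that would make $v$ fatal. It affects the view only through $\link(v,w)$ for those $w\in R$ in the block of $v$ that have $\tau(c_v,c_w)=s$. For a negative $w$, this link is $0$ by goodness. For a positive $w$, it is $\xi_{vw}\vee\gamma_v(s)$, and $\xi_{vw}$ is used nowhere else. There are at most $B(c_v,s)$ such positives. Indeed, $R$ has no positives in blocks after $b$, and in block $b$ we have $c\le s<c_w$ and $N_{c_w-c}\le N_{c_w-s}$. All these links therefore equal $1$ with probability at least $\alpha^{B(c_v,s)}$. Given the links and the rest of $\sigma_v$, the bit equals $1$ with probability at most $\alpha^{1+B(c_v,s)}/\alpha^{B(c_v,s)}=\alpha$.

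By (ii), given the view, being missed is independent of being fatal. So the negatives contribute at most $\Delta\alpha\,\E[\mathsf M\mid G]$.
\end{proof}

Lemma~\ref{lem:imitate} averages over worlds. We need the same bounds within a single world, since the waiting times between mistakes depend on the world.

\begin{lemma}[Concentration]\label{lem:conc}
For every good record $G$, with conditional probability $1-O_{m,d}(1/K)$,
\begin{equation}\label{eq:typical}
\mathsf M\ge\kappa/4,\qquad\mathsf F\le3\Delta\alpha\,\mathsf M,\qquad\mathsf P_{c'}\le5a^{c-c'}\mathsf M\quad\text{for all }c'\ge c .
\end{equation}
\end{lemma}

\begin{proof}
Each quantity has the form $Z=|\cV|^{-1}\sum_{v\notin R}Z_v$, where $Z_v\in\{0,1\}$ is a function of $G$, $\sigma_v$ and $x_v$. Condition on $G$ and on all attributes and coins. The share vectors of different tuples are then independent, and each affects at most three of the $Z_v$. So each nonconstant component of the Hoeffding decomposition occurs in at most three of the $Z_v$. By orthogonality and the Cauchy--Schwarz inequality, $\Var(\sum_vZ_v)\le3\sum_v\Var(Z_v)$. The conditional variance of $Z$ is thus at most $3/(4|\cV|)$.

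By (ii), the conditional mean of $Z_v$ is a function of $G$ and $\sigma_v$. By (i), these means are independent given $G$, so they add at most $1/(4|\cV|)$ to the variance. Hence $\Var(Z\mid G)\le1/|\cV|$. The slack between Lemma~\ref{lem:imitate} and \eqref{eq:typical} is at least a positive number depending only on $m$ and $d$, and Chebyshev's inequality finishes the proof.
\end{proof}

The theorem follows by applying Lemma~\ref{lem:conc} along the run of the learner.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:dim} gives the dimensions and the first property. For the second, fix the learner's seed, draw a random world $\omega$, and let $V_1,\dots,V_n$ be the indices of the examples. We show that the learner makes $Q$ mistakes with probability $1-o(1)$ as $m\to\infty$. Averaging over seeds then gives a single world that is hard for the randomized learner.

Order the slots lexicographically. After $j<Q$ mistakes, the phase is slot number $\lfloor j/m\rfloor+1$, and $R$ is the set of indices of these mistakes. Stop before round $t$ if one of the following holds:
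\begin{itemize}
\item[(A)] the learner has made $Q$ mistakes;
\item[(B)] the record is not good for the current phase;
\item[(C)] the record is good, but \eqref{eq:typical} fails for the predictor of round $t$.
\end{itemize}

To bound (C), fix $t\le n$ and $J\subseteq[t-1]$ with $|J|<Q$. The indices $(V_j)_{j\in J}$ are independent of $\omega$, so we may condition on them. Consider the predictor that the learner would use in round $t$ if its mistakes were the examples in rounds $J$. By Assumption~\ref{as:learner}, a good record of these indices determines this predictor. By Lemma~\ref{lem:conc} and a union bound over $(t,J)$, the event (C) has probability $n2^n\cdot O_{m,d}(1/K)$. We choose $K$ to make this at most $1/m$.

To bound (B), condition on $\omega$, so that the examples are i.i.d. Consider a round played in phase $(b,s)$ before the stop. Given the past and a mistake in this round, \eqref{eq:typical} shows that a fatal index is added to $R$ with probability at most $3\Delta\alpha$. Likewise, a positive of slot $(b,c')$, with $c'\ge s$, is added with probability at most $5a^{s-c'}$.

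An index that is not fatal in one phase is not fatal in any later phase. So $R$ ever contains a fatal index with probability at most $3Q\Delta\alpha=o(1)$. Outside this event, $R$ has no positives of block $b$ before phase $(b,1)$. For $c\le c'$, the number of positives of slot $(b,c')$ added in phases $(b,1),\dots,(b,c)$ is stochastically dominated by a sum of independent Bernoulli variables with mean at most
\[
5m\sum_{s\le c}a^{s-c'}\le10ma^{c-c'}\le N_{c'-c}/6 .
\]
By the Chernoff bound, this number exceeds $N_{c'-c}$ with probability at most $2^{-N_{c'-c}}\le2^{-\sqrt m}$. A union bound over the at most $m\Delta^2$ choices of $(b,c,c')$ shows that (B) has probability $o(1)$.

Finally, every round before the stop is a mistake with conditional probability at least $\kappa/4\ge m^{-1000m}$. The expected number of such rounds is therefore at most $Qm^{1000m}$. Since $n\ge m^{1001m}$, the process stops within $n$ rounds with probability $1-o(1)$. With probability $1-o(1)$ it thus stops because of (A), after $Q=\Theta_d(\Lambda_d(n))$ mistakes.
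\end{proof}

\appendix

\section{Proofs from Section~\ref{ssec:upper}: A matching upper bound}

We describe the learner in terms of the queries of Section~\ref{ssec:pac}. If a query has risk zero, the learner never errs again and we regard that predictor as its output. Constants in this appendix may depend on $d$ and $C_0$, and the parameter $L$ is large in terms of them. Set $\beta=1/(200d^2)$ and $\lambda=\lceil L^\beta\rceil$.

\begin{lemma}[One stage]\label{lem:stage}
There is a procedure that takes a predictor $h:\cX\to\cY$, makes $O(L/\log^{(d)}L)$ queries, and returns $h':\cX\to\cY$ with the following property. If $\rho=\err_P(h)\ge e^{-L}$, then $\err_P(h')\le4\rho/\lambda$ with probability $1-O(1/\lambda)$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:stage}}

Call an example $(x,y)$ in the support of $P$ \emph{right} if $h(x)=y$ and \emph{wrong} otherwise. Let $D$ be $P$ conditioned on being wrong, so that a query to $h$ is a draw from $D$. An example lies in $U\subseteq\cX$ if its instance does. We look for a region that contains almost all wrong examples and almost no right ones, and change $h$ there.

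Let $S$ be a set of labeled examples. A tuple $T=((x_i,y_i))_{i\le k}$ of wrong examples is \emph{$S$-shattered} if every labeling in $\prod_i\{y_i,h(x_i)\}$ is realized by a hypothesis consistent with $S$. A labeled point $z$ \emph{kills} an $S$-shattered tuple if the tuple is not $(S\cup\{z\})$-shattered. Define
\[
\Pi_k(S,U)=D^k\{T:\ T\text{ lies in }U\text{ and is $S$-shattered}\},\qquad
\Phi(S)=\sum_{k=1}^d\Pi_k(S,\cX).
\]
Our set $S$ will contain only examples from the support of $P$. Thus $\Pi_0=1$, and $\Pi_{d+1}=0$ by Assumption~\ref{as:class}. The potential $\Phi$ lies in $[0,d]$ and cannot increase as $S$ grows.

\paragraph{Parameters.}
Set $A_0=2$, $A_d=\lambda$, and $A_k=(\log A_{k+1})^\beta$ for $1\le k<d$. Let
\[
\theta_0=1,\quad\theta_{k+1}=\frac{\theta_k}{128A_k^{k+1}},\quad
B=\lambda^{d+3},\quad s=\lambda^{10(d+4)},\quad\ell=\left\lceil\frac{8L}{B\log\lambda}\right\rceil .
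\]
The $A_k$ increase with $k$, and $\log A_1=\Theta(\log^{(d)}L)$. We have $\theta_1=1/256$, and $1/\theta_k=O(A_{k-1}^{d^2})=O(\sqrt{\log A_k})$ for $2\le k\le d$. Consequently,
\begin{equation}\label{eq:theta}
\theta_k\ge2/\lambda\quad\text{and}\quad\theta_k\log A_k=\Omega(\log^{(d)}L)\qquad(1\le k\le d).
\end{equation}
We also have $\lambda Bs\le\sqrt L\le\ell$.

\paragraph{The procedure.}
Train a predictor $g$ on $s$ draws from $D$, using the batch learner of Assumption~\ref{as:class}. Let $h_U$ equal $h$ on $U$ and $g$ outside $U$. Start with $U=\cX$, $S=\emptyset$ and $u_0=\dots=u_d=\infty$, and repeat the following iteration. To \emph{give up} means to return $h$.
\begin{enumerate}
\item Choose $j$ uniformly from $\{0,\dots,s-1\}$ and add $j$ draws from $D$ to $S$.
\item From $s$ fresh draws of $D^d$, compute empirical estimates $\widehat u$ of $D(U)$ and $\widehat\Pi_k$ of $\Pi_k(S,U)$. If $\widehat u\le1/\lambda$, return $h_U$. Otherwise, the \emph{level} of the iteration is the largest $k\in\{0,\dots,d\}$ with $\widehat\Pi_k\ge\theta_k\widehat u^{\,k}$. Give up if this level has already been used at least $5B\log\lambda/\log A_k$ times. If $\widehat u<u_k/A_k$, begin a new \emph{epoch} of level $k$ by setting $u_k=\widehat u$ and $F_k=U$.
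\item Form $\lceil4\cdot10^k\ell/\theta_k\rceil$ tuples, each from $k$ queries to $h_U$. Keep the first $\ell$ that consist of wrong examples in $U$ and are $S$-shattered, and give up if there are fewer. Remove from $F_k$ every $x$ such that $(x,h(x))$ kills fewer than $\ell/2$ of them.
\item Query $s$ times the predictor that follows $h$, except that on $F_k$ it switches to a different label with probability $1/2$. If a right example appears, add the first one to $S$. Otherwise, replace $U$ by $U\setminus F_k$.
\end{enumerate}
At level $0$ the tuples are empty and Step 3 makes no queries. Each set $F_k$ is kept while other levels run, so work at one level is not lost when the level changes.

\paragraph{The number of queries.}
There are at most $\lambda B$ iterations, so all queries outside Step 3 number $O(\lambda Bs)=O(\sqrt L)$. By \eqref{eq:theta}, the total cost of Step 3 at level $k\ge1$ is
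\[
O\left(\frac{B\log\lambda}{\log A_k}\cdot\frac\ell{\theta_k}\right)
=O\left(\frac L{\theta_k\log A_k}\right)=O\left(\frac L{\log^{(d)}L}\right).
\]

We now prove correctness. We list several failure events and bound the probability that each is the first to occur. Summed over at most $\lambda B$ iterations, each bound is $O(1/\lambda)$. All other assertions assume that no failure has occurred so far.

\paragraph{Estimates.}
It is a failure if $\err_D(g)>1/\lambda$, which has probability at most $C_0\lambda/\sqrt s$. It is also a failure if an estimate is off by more than $s^{-1/4}$, which has probability $O(s^{-1/2})$ per iteration. An iteration of level $k$ then has
\begin{equation}\label{eq:est}
\tfrac12\widehat u\le D(U)\le2\widehat u,\qquad
\Pi_k(S,U)\ge\tfrac12\theta_k\widehat u^{\,k},\qquad
\Pi_{k+1}(S,U)\le2\theta_{k+1}\widehat u^{\,k+1}.
\end{equation}

\paragraph{Sampling.}
Let $W$ be the $P$-mass of the right examples in $F_k$. A query in Step 4 returns a right example with probability between $W/(W+2\rho)$ and $W/(W+\rho)$. Given that it does, the example has the law of $P$ conditioned on being right and in $F_k$. It is a failure if no right example appears although $W\ge\rho/\sqrt s$, or if one appears although $W\le\rho e^{-L}$. These events have probabilities at most $e^{-\sqrt s/3}$ and $se^{-L}$.

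The right examples outside $U$ therefore have total mass at most $\lambda B\rho/\sqrt s\le\rho/\lambda$, and
\begin{equation}\label{eq:hU}
\err_P(h_U)\le\rho\,(D(U)+2/\lambda).
\end{equation}
When $h_U$ is returned we have $D(U)\le2/\lambda$, so its risk is at most $4\rho/\lambda$. It remains to show that the procedure does not give up.

By \eqref{eq:est} and \eqref{eq:hU}, a query in Step 3 returns a wrong example in $U$ with probability at least $1/5$. A tuple therefore qualifies with probability at least $\theta_k/(2\cdot10^k)$. Finding fewer than $\ell$ is a failure of probability at most $e^{-\ell/4}$. The tuples kept are independent draws from $\nu$, the law $D^k$ conditioned on lying in $U$ and being $S$-shattered.

Call an example in the support of $P$ \emph{strong} if it kills a draw from $\nu$ with probability more than $1/\lambda$. There are no strong examples at level $0$. By \eqref{eq:theta} and \eqref{eq:est}, adding a strong example to $S$ lowers $\Phi$ by at least $\Pi_k(S,U)/\lambda\ge\lambda^{-(d+2)}$.

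\paragraph{Most wrong examples stay in $F_k$.}
Fix an epoch of level $k$, and let $S_0$ and $U_0$ be the values of $S$ and $U$ at its start. Each of its iterations has
\[
\Pi_k(S,U)\ge\pi:=\tfrac12\theta_k(u_k/A_k)^k .
\]
Call a wrong example $z$ in $U_0$ \emph{exceptional} if
\[
D^k\{T:\ T\text{ lies in }U_0\text{ and }(T,z)\text{ is $S_0$-shattered}\}>\pi/8 .
\]
The integral of the left side over $z\in U_0$ with respect to $D$ is $\Pi_{k+1}(S_0,U_0)$. By Markov's inequality and \eqref{eq:est}, the exceptional examples have $D$-mass at most $16\theta_{k+1}u_k^{k+1}/\pi=u_k/(4A_k)$.

Let $z=(x,y)$ be a wrong example in $F_k$ that is neither exceptional nor strong. If neither $z$ nor $(x,h(x))$ kills $T$, then $(T,z)$ is $S$-shattered and hence $S_0$-shattered. So $(x,h(x))$ fails to kill $T\sim\nu$ with probability at most $1/\lambda+1/8\le1/4$. By Hoeffding's inequality, Step 3 removes $x$ with probability at most $e^{-\ell/8}$.

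After Step 1, one further draw from $D$ would lower $\Phi$ by at most $d/s$ in expectation, by telescoping over $j$. The strong examples thus have expected $D$-mass at most $d\lambda^{d+2}/s\le B/s$. It is a failure if Step 3 removes nonexceptional examples of $D$-mass more than $s^{-1/2}$. This has probability at most $\sqrt s\,(B/s+e^{-\ell/8})$. Since $u_k/A_k\ge\lambda^{-2}$, throughout the epoch we have
\[
D(U_0\setminus F_k)\le\frac{u_k}{4A_k}+\frac{\lambda B}{\sqrt s}\le\frac{u_k}{2A_k}.
\]
Once $U$ is replaced by $U\setminus F_k$, all later estimates therefore satisfy $\widehat u<u_k/A_k$. Hence an iteration in which Step 4 sees no right example is the last of its epoch.

\paragraph{Right examples leave $F_k$ or lower the potential.}
A right example that is not strong survives Step 3 with probability at most $2^\ell\lambda^{-\ell/2}$. Let $W$ and $W'$ be the masses of right examples in $F_k$ before and after Step 3. It is a failure if the surviving right examples that are not strong have mass more than $\frac12\lambda^{-\ell/4}W$. By Markov's inequality, this has probability at most $2^{\ell+1}\lambda^{-\ell/4}\le2^{1-\ell}$.

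Call the iteration \emph{shrinking} if strong examples account for at most half of $W'$. In that case $W'\le\lambda^{-\ell/4}W$. At the $B$th shrinking iteration of an epoch we have $W'\le e^{-2L}\le\rho e^{-L}$, so Step 4 sees no right example. An epoch thus has at most $B$ shrinking iterations.

Call an iteration \emph{informative} if it is not shrinking and Step 4 sees a right example. The example added to $S$ is then strong with conditional probability at least $1/2$. As $\Phi\in[0,d]$, this can happen at most $d\lambda^{d+2}$ times. The expected number of informative iterations before a failure is therefore at most $2d\lambda^{d+2}$. Our last failure event is that there are more than $B$ of them in the whole run. It has probability at most $2d/\lambda$.

\paragraph{Counting iterations.}
Once set, $u_k$ lies in $(1/\lambda,1]$, and it falls by a factor of more than $A_k$ with each new epoch. So level $k$ has at most $2\log\lambda/\log A_k$ epochs. Every iteration is shrinking, informative, or the last of its epoch. Level $k$ is therefore used at most
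\[
(B+1)\frac{2\log\lambda}{\log A_k}+B<\frac{5B\log\lambda}{\log A_k}
\]
times, and the procedure does not give up. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

After a stage, query the predictor that follows $h$ or $h'$ according to a fair coin, and discard the one that was followed in the mistake. If their risks are $\rho$ and $\rho'$, the other has expected risk $2\rho\rho'/(\rho+\rho')\le2\min\{\rho,\rho'\}$. By Lemma~\ref{lem:stage}, a stage followed by this comparison turns risk $\rho$ into expected risk at most $\lambda^{-1/2}\rho+2e^{-L}$, whether or not $\rho\ge e^{-L}$.

A \emph{run} consists of $\lceil2L/\log\lambda\rceil$ such stages, starting from any predictor. Its output has expected risk at most $5e^{-L}$, and it makes at most
\begin{equation}\label{eq:run}
q(L)=O\left(\frac{L^2}{\log L\cdot\log^{(d)}L}\right)
\end{equation}
queries.

Let $L_i=2^iL_0$ for a large constant $L_0$. For $i=0,1,\dots$, the learner performs a run with parameter $L_i$ and then holds its output until the next mistake. This learner is conservative. Let $i^*$ be the first index with $L_{i^*}\ge2\log n$. For $i\ge i^*$, run $i+1$ starts within $n$ rounds only if the output of run $i$ errs on one of the next $n$ examples. This has probability at most $5ne^{-L_i}\le5e^{-L_i/2}$. The expected number of mistakes in $n$ rounds is thus at most
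\[
\sum_{i\le i^*}(q(L_i)+1)+\sum_{i\ge i^*}5e^{-L_i/2}(q(L_{i+1})+1)=O(\Lambda_d(n)).
\]
This proves the theorem. \qed

\section{Proofs from Section~\ref{ssec:pac}: PAC bounds}

\begin{proof}[Proof of Corollary~\ref{cor:suffix}]
Suppose that the inequality fails for all realizable $P$ and all large $n$ of the form $4^j$. Then the expected number of mistakes in rounds $4^{j-1}+1,\dots,4^j$ is at most $c_d'\Lambda_d(4^j)/\log 4^j$. The function $\Lambda_d(n)/\log n$ is eventually increasing. Summing over $j\le J$ therefore gives at most $O(1)+c_d'\Lambda_d(4^J)$ expected mistakes in $4^J$ rounds, uniformly in $P$. For $c_d'=c_d/2$ and large $J$, this contradicts Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:queries}]
For the upper bound, use one run with $L=\log(10/\varepsilon)$ and apply \eqref{eq:run} and Markov's inequality. For the lower bound, suppose that $q$ queries suffice. Simulate the algorithm on an i.i.d.\ stream and then keep its output fixed. This learner satisfies Assumption~\ref{as:learner}. An output of risk at most $\varepsilon$ makes at most four mistakes in $n=\lfloor1/\varepsilon\rfloor$ rounds with probability at least $4/5$. So the learner makes at most $q+4$ mistakes in $n$ rounds with probability at least $2/5$. Theorem~\ref{thm:main} gives $q+4\ge c_d\Lambda_d(n)$.
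\end{proof}

\end{document}
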